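\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\title{Exact error bound moduli for min-max type functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We obtain an exact formula for the error bound modulus of a piecewise affine function, closing the gap in the lower estimate given by the outer limit of subdifferentials that was computed by Eberhard, Roshchina and Sang. We then show that the finite moduli of such functions with rational slopes are precisely the positive algebraic numbers $\tau$ for which all real conjugates of $\tau^2$ lie in $(0,\tau^2]$. Thus $\sqrt2+1$ and $\sqrt[3]{2}$ occur, while $\sqrt2-1$ and $\sqrt[4]{2}$ do not. We also give a sharp bound on the degree of $\tau^2$.
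\end{abstract}

\section{Introduction}

An error bound converts the amount by which a point violates an inequality into an estimate of its distance to the solution set. For systems of linear inequalities such bounds go back to Hoffman \cite{Hoffman}, and the best constants are well understood \cite{CHLP,PVZ}. We are interested in the best constant for a piecewise affine inequality that need not be convex.

For a continuous function $f:\R^n\to\R$ and a point $\bar x$, let $S(\bar x)=\{x\,|\,f(x)\le f(\bar x)\}$. The \emph{error bound modulus} and the \emph{outer limit} of the Fr\'echet subdifferentials of $f$ at $\bar x$ are
\[
\Er f(\bar x)=\liminf_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\frac{f(x)-f(\bar x)}{\dist(x,S(\bar x))},
\qquad
\partial^{>}f(\bar x)=\Limsup_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\partial f(x).
\]
They are related by the inequality
\begin{equation}\label{eq:lower}
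\Er f(\bar x)\ge \dist\bigl(0,\partial^{>}f(\bar x)\bigr),
\end{equation}
which is an equality for convex functions \cite{FHKO} and for lower $C^1$ functions \cite{LMY}. C\'anovas, Henrion, L\'opez and Parra \cite{CHLP} computed the outer limit, and with it the modulus, for a maximum of finitely many affine functions. Eberhard, Roshchina and Sang \cite{ERS} extended the computation of the outer limit to finite minima of such maxima, that is, to all piecewise affine functions. In this class \eqref{eq:lower} may be strict, by an arbitrarily large factor (see Example~\ref{eg:sum}).

The existence of error bounds for piecewise affine functions, and estimates of the constants, are treated in \cite{Robinson,Gowda,Dolgopolik}. An exact constant is known for the optimal set mapping of a linear program \cite{CCGP}, whose graph is nonconvex but whose values are convex, and the modulus of a general function can be rewritten in terms of nonlocal slopes \cite{Kruger}. We are not aware of a finite exact formula that covers all piecewise affine functions.

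When the slopes of the affine pieces are rational, the description in \cite{ERS} makes the right-hand side of \eqref{eq:lower} the square root of a rational number. It is natural to ask \emph{which numbers can appear on the left-hand side}, because the answer tells us what an exact formula can look like.

In this paper we first show that \eqref{eq:lower} becomes an equality if each subgradient is split into normals to the nearest pieces of the sublevel set and the lengths of the summands are added (Theorem~\ref{thm:formula}). This expresses the modulus as the least of the values of finitely many convex programs. Our main result, Theorem~\ref{thm:range}, answers the question above: a positive number $\tau$ is the modulus of a piecewise affine function with rational slopes if and only if it is algebraic and every real conjugate of $\tau^2$ lies in $(0,\tau^2]$. In particular, there is no formula for the modulus in radicals. For a minimum of $m\ge2$ max-functions on $\R^n$ the largest possible degree of $\tau^2$ is $2^{\min\{n-1,m-2\}}$ (Theorem~\ref{thm:degree}). With polynomial pieces the restriction on the conjugates disappears (Example~\ref{eg:poly}).

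Algebraic degrees of optimal solutions have been studied for other problems, notably by Bajaj \cite{Bajaj}, who proved that the Fermat--Weber problem is not solvable in radicals, and by Nie and Ranestad \cite{NR}. The form of Theorem~\ref{thm:range} recalls Lind's description \cite{Lind} of the spectral radii of primitive nonnegative integer matrices, although here the non-real conjugates are unrestricted. The earlier ideas used in our proofs are credited where they appear.

All distances are Euclidean, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Polyhedra are convex, and a polyhedron is \emph{rational} if it is defined by linear inequalities with rational coefficients. We write $\co A$ for the convex hull of $A$ and $\cone A$ for the convex cone that it generates.

\section{Preliminaries}

The Fr\'echet subdifferential $\partial f(x)$ consists of all $v\in\R^n$ such that $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$ as $y\to x$. Every continuous piecewise affine function on $\R^n$ can be written as
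\begin{equation}\label{eq:minmax}
f(x)=\min_{i\in I}f_i(x),\qquad f_i(x)=\max_{j\in J_i}\bigl(\langle a_{ij},x\rangle+b_{ij}\bigr),
\end{equation}
with finite index sets (see \cite[Theorem~3]{Dolgopolik}). We say that $f$ has \emph{rational slopes} if all $a_{ij}$ belong to $\Q^n$. The modulus is $+\infty$ at a local maximiser, so we always assume that $\bar x$ is not a local maximiser of $f$.

Let $I(\bar x)$ and $J_i(\bar x)$ be the sets of indices that attain the minimum and the maxima in \eqref{eq:minmax} at $\bar x$. The directional derivatives of $f_i$ and $f$ at $\bar x$ are
\[
h_i(p)=\max_{j\in J_i(\bar x)}\langle a_{ij},p\rangle,\qquad h(p)=\min_{i\in I(\bar x)}h_i(p).
\]
We put
\[
S_i=\{p\,|\,h_i(p)\le0\},\qquad S=\{p\,|\,h(p)\le 0\}=\bigcup_{i\in I(\bar x)}S_i,
\]
\[
I(\bar x,p)=\{i\in I(\bar x)\,|\,h_i(p)=h(p)\},\qquad
F_i(p)=\partial h_i(p)=\Argmax_{v\in\partial f_i(\bar x)}\langle v,p\rangle .
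\]
The face $F_i(p)$ is the convex hull of the vectors $a_{ij}$ that attain the maximum defining $h_i(p)$. In this notation the result of \cite[Section~4]{ERS} reads
\begin{equation}\label{eq:ERS}
\partial^{>}f(\bar x)=\bigcup_{h(p)>0}\ \bigcap_{i\in I(\bar x,p)}F_i(p).
\end{equation}

The following standard reduction turns the evaluation of the modulus into the search for a largest ball that avoids $S$ in its interior.

\begin{proposition}\label{prop:local}
Let $f$ be as in \eqref{eq:minmax}. Then $0<\Er f(\bar x)<\infty$, and
\begin{equation}\label{eq:radius}
\Er f(\bar x)=\inf_{h(p)>0}\frac{h(p)}{\dist(p,S)},\qquad
\frac1{\Er f(\bar x)}=\sup_{h(p)\le1}\dist(p,S).
\end{equation}
\end{proposition}
\begin{proof}
We have $f(x)=f(\bar x)+h(x-\bar x)$ on a ball of some radius $\delta$ around $\bar x$. The sets $S(\bar x)$ and $\bar x+S$ coincide in this ball and contain $\bar x$, so $\dist(x,S(\bar x))=\dist(x-\bar x,S)$ when $\|x-\bar x\|<\delta/2$. Positive homogeneity gives the first equality. The infimum is finite because $h$ takes a positive value. By Hoffman's theorem \cite{Hoffman} there is $c>0$ such that $c\dist(p,S_i)\le\max\{h_i(p),0\}$ for all $p$ and all $i\in I(\bar x)$. Choosing $i\in I(\bar x,p)$, we see that the infimum is at least $c$. The second equality follows from the first by scaling.
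\end{proof}

Recall that a point $y$ of a polyhedron $P=\{x\,|\,Ax\le b\}$ is the projection of $x$ onto $P$ if and only if $x-y$ is a nonnegative combination of the rows of $A$ that are active at $y$. Outside $P$ the function $\dist(\cdot,P)$ is $C^1$, with gradient $(x-y)/\|x-y\|$. If $P$ is rational, then so is $\dist(0,P)^2$, since the projection of the origin onto $P$ is also its projection onto the affine hull of a face.

We need one optimality condition. It is obtained by applying Fermat's rule, the sum rule for limiting subdifferentials and the formula for the subdifferential of a maximum \cite[10.1, 10.9 and 8.31]{RW} to $\varphi+\max_i(-\psi_i)$.

\begin{proposition}\label{prop:opt}
Let $\varphi$ be Lipschitz near $p$, and let $\psi_1,\dots,\psi_s$ be $C^1$ near $p$ and take the same value at $p$. If $\varphi-\min_i\psi_i$ has a local minimum at $p$, then there are $v\in\co\{\nabla\psi_1(p),\dots,\nabla\psi_s(p)\}$ and sequences $p_l\to p$, $v_l\to v$ with $v_l\in\partial\varphi(p_l)$.
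\end{proposition}

The \emph{conjugates} of an algebraic number $r$ are the complex roots of its minimal polynomial over $\Q$, or equivalently the images of $r$ under the field embeddings $\Q(r)\to\C$. Their number is the \emph{degree} of $r$. If $E$ is a finite extension of $\Q(r)$, each of these embeddings has exactly $[E:\Q(r)]$ extensions to $E$. We also use B\'ezout's inequality \cite[Example~12.3.1]{Fulton} in the following form: a system of $e$ polynomial equations of degree at most two has at most $2^e$ isolated solutions in $\C^e$.

\section{Exact formula for piecewise affine functions}

The supremum in \eqref{eq:radius} is taken over a set that is usually unbounded, and our first task is to show that it is attained. The idea is to factor out a direction in which a maximising sequence escapes to infinity.

\begin{lemma}\label{lem:attain}
Let $P,C_1,\dots,C_m$ be nonempty polyhedra in $\R^n$, and let $C=\bigcup_iC_i$. If $\rho=\sup_{x\in P}\dist(x,C)$ is finite, then it is attained.
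\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $\{x_l\}\subset P$ be a maximising sequence. If it has a bounded subsequence, we are done. Otherwise we may assume that $\|x_l\|\to\infty$ and $x_l/\|x_l\|\to p$, so that $p$ is a recession direction of $P$.

Let $I'$ be the set of those $i$ for which $p$ is a recession direction of $C_i$. If a sequence tends to infinity in the direction $p$ and stays at a bounded distance from $C_i$, then $i\in I'$. Hence $I'\ne\emptyset$, and for $i\notin I'$ we have $\dist(x+tp,C_i)\to\infty$ as $t\to\infty$, for every $x$. Define
\[
P'=P+\R p,\qquad C_i'=C_i+\R p\quad(i\in I'),\qquad C'=\bigcup_{i\in I'}C_i'.
\]
For $i\in I'$ we have $\dist(x+tp,C_i)\ge\dist(x,C_i')$. Therefore, for each $x\in P'$ and all sufficiently large $t$,
\begin{equation}\label{eq:push}
x+tp\in P\quad\text{and}\quad\dist(x+tp,C)\ge\dist(x,C').
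\end{equation}
In particular, $\dist(\cdot,C')\le\rho$ on $P'$.

Now fix $i\in I'$ and $y\in C_i$, and let $y_l$ be the projection of $x_l$ onto $C_i'$. Comparing $y_l$ with the point $y+\|x_l\|p\in C_i'$ gives $\|x_l-y_l\|=o(\|x_l\|)$, so $y_l/\|x_l\|\to p$. Each inequality $\langle a,\cdot\rangle\le b$ in the description of $C_i$ satisfies $\langle a,p\rangle\le0$. If $\langle a,p\rangle=0$, the inequality holds on all of $C'_i$, and if $\langle a,p\rangle<0$, it holds at $y_l$ for large $l$. Thus $y_l\in C_i$ for large $l$. It follows that eventually $\dist(x_l,C')\ge\dist(x_l,C)$, and hence $\sup_{x\in P'}\dist(x,C')=\rho$.

The polyhedra $P'$ and $C_i'$ are invariant under translations along $p$. The induction hypothesis, applied to their intersections with $p^\perp$, gives $x\in P'$ with $\dist(x,C')=\rho$, and \eqref{eq:push} gives a maximiser in $P$.
\end{proof}

For a direction $p$ with $h(p)>0$, let $\pi_i(p)$ be the projection of $p$ onto the cone $S_i$, and define
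\begin{align*}
N(p)&=\{i\in I(\bar x)\,|\,\dist(p,S_i)=\dist(p,S)\},\\
D_i(p)&=\{j\in J_i(\bar x)\,|\,\langle a_{ij},\pi_i(p)\rangle=0\},\\
K_i(p)&=\cone\{a_{ij}\,|\,j\in D_i(p)\}.
\end{align*}
Thus $N(p)$ lists the pieces of $S$ nearest to $p$, and $K_i(p)$ is the normal cone to $S_i$ at $\pi_i(p)$. We measure a vector $v$ by
\[
\nu_p(v)=\min\Bigl\{\sum_{i\in N(p)}\|w_i\|\ \Big|\ w_i\in K_i(p),\ \sum_{i\in N(p)}w_i=v\Bigr\},
\]
with $\nu_p(v)=+\infty$ if there is no such decomposition. Clearly $\nu_p(v)\ge\|v\|$. Replacing the norm by $\nu_p$ makes \eqref{eq:lower} exact.

\begin{theorem}\label{thm:formula}
Let $f$ be as in \eqref{eq:minmax}. Then
\begin{align}
\Er f(\bar x)&=\min\bigl\{\nu_p(v)\,\big|\,v\in\partial^{>}f(\bar x),\ \langle v,p\rangle=h(p)>0\bigr\}\label{eq:formula1}\\
&=\min\bigl\{\nu_p(v)\,\big|\,h(p)>0,\ k\in I(\bar x,p),\ v\in F_k(p)\bigr\}.\label{eq:formula2}
\end{align}
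\end{theorem}
\begin{proof}
Put $\tau=\Er f(\bar x)$. Every pair $(p,v)$ admitted in \eqref{eq:formula1} or \eqref{eq:formula2} satisfies $\langle v,p\rangle=h(p)>0$. If $v=\sum_{i\in N(p)}w_i$ with $w_i\in K_i(p)$, then $\langle w_i,\pi_i(p)\rangle=0$, and so
\[
h(p)=\sum_{i\in N(p)}\langle w_i,p-\pi_i(p)\rangle\le\dist(p,S)\sum_{i\in N(p)}\|w_i\|.
\]
By Proposition~\ref{prop:local} this gives $\nu_p(v)\ge\tau$. It remains to find $p$, $k$ and $v$ such that
\begin{equation}\label{eq:triple}
\begin{gathered}
h(p)=h_k(p)=1,\qquad \dist(p,S)=1/\tau,\\
v\in F_k(p)\cap\partial^{>}f(\bar x),\qquad\nu_p(v)\le\tau .
\end{gathered}
\end{equation}

The set $\{h\le1\}$ is the union of the polyhedra $\{h_i\le1\}$, $i\in I(\bar x)$. By \eqref{eq:radius} and Lemma~\ref{lem:attain} it contains a point $p$ with $\dist(p,S)=1/\tau$, and the first equality in \eqref{eq:radius} forces $h(p)=1$. Near $p$ we have
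\[
h\ge\tau\dist(\cdot,S)=\min_{i\in N(p)}\tau\dist(\cdot,S_i),
\]
with equality at $p$. For $i\in N(p)$ the gradient of $\dist(\cdot,S_i)$ at $p$ is the unit vector $u_i=\tau(p-\pi_i(p))\in K_i(p)$. Proposition~\ref{prop:opt} provides a vector
\[
v=\tau\sum_{i\in N(p)}\lambda_iu_i,\qquad\lambda_i\ge0,\quad\sum_{i\in N(p)}\lambda_i=1,
\]
and sequences $p_l\to p$, $v_l\to v$ with $v_l\in\partial h(p_l)$. This decomposition shows that $\nu_p(v)\le\tau$.

By positive homogeneity, for large $l$ we have $v_l\in\partial f(\bar x+p_l/l)$ and $f(\bar x+p_l/l)>f(\bar x)$, so $v\in\partial^{>}f(\bar x)$. Passing to a subsequence, we may assume that a single index $k$ belongs to all the sets $I(\bar x,p_l)$. Since $h\le h_k$ with equality at $p_l$, we have $v_l\in\partial h_k(p_l)=F_k(p_l)$. In the limit, $h_k(p)=h(p)$ and $v\in F_k(p)$, which proves \eqref{eq:triple}.
\end{proof}

As a consequence we can say exactly when the outer limit alone gives the modulus.

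\begin{corollary}\label{cor:equality}
For $f$ as in \eqref{eq:minmax}, equality holds in \eqref{eq:lower} if and only if there are an element $v$ of least norm in $\partial^{>}f(\bar x)$, a direction $p$ with $\langle v,p\rangle=h(p)>0$ and an index $i\in N(p)$ such that $v\in K_i(p)$.
\end{corollary}
\begin{proof}
By \eqref{eq:formula1}, equality holds if and only if $\nu_p(v)=\|v\|$ for some such $v$ and $p$. By the case of equality in the triangle inequality, this happens exactly when $v$ lies in one of the cones $K_i(p)$, $i\in N(p)$.
\end{proof}

\begin{remark}
Formula \eqref{eq:formula2} is index-based, like the formula of \cite{CHLP} for max-functions. For fixed $p$ and $k$ the minimisation over $v$ is the convex program
\begin{equation}\label{eq:socp}
\begin{aligned}
\text{minimise}\quad&\sum_{i\in N}\|w_i\|\\
\text{subject to}\quad&w_i\in\cone\{a_{ij}\,|\,j\in D_i\},\quad\sum_{i\in N}w_i\in\co\{a_{kj}\,|\,j\in D\},
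\end{aligned}
\end{equation}
where $N=N(p)$, $D_i=D_i(p)$ and $D=\{j\in J_k(\bar x)\,|\,\langle a_{kj},p\rangle=h(p)\}$. Only finitely many such programs arise, and $\Er f(\bar x)$ is the least of their values. Deciding whether given index sets come from some $p$ amounts to checking the consistency of a system of linear and quadratic relations. We do not claim that this can be done efficiently.
\end{remark}

In the next example the estimate \eqref{eq:lower} reduces to the triangle inequality.

\begin{example}\label{eg:sum}
Let $c_1,\dots,c_s\in\R^n$ be linearly independent. Put $c=\sum_ic_i$ and $\tau=\sum_i\|c_i\|$, choose an integer $M$ with $M\|c_i\|>\tau$ for all $i$, and let
\[
f(x)=\min\{\langle c,x\rangle,M\langle c_1,x\rangle,\dots,M\langle c_s,x\rangle\},\qquad\bar x=0.
\]
We have $f(x)>0$ if and only if all $\langle c_i,x\rangle$ are positive, and in that case $\dist(x,S)=\min_i\langle c_i,x\rangle/\|c_i\|$. Each of the $s+1$ linear functions is then at least $\tau\dist(x,S)$. At a point $p$ with $\langle c_i,p\rangle=\|c_i\|$ for all $i$, we have $\dist(p,S)=1$ and $f(p)=\tau$, and only the first function is active. The outer limit therefore contains $c$, and it is contained in $\{c,Mc_1,\dots,Mc_s\}$. Hence
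\[
\Er f(0)=\|c_1\|+\dots+\|c_s\|,\qquad\dist\bigl(0,\partial^{>}f(0)\bigr)=\|c_1+\dots+c_s\|.
\]
For $c_1=(t,1)$ and $c_2=(-t,1)$ with $t>0$, the ratio of these numbers is $\sqrt{t^2+1}$. For $f(x)=\min\{x_2,\,3x_1,\,3x_2-3x_1\}$ they are $\sqrt2+1$ and $1$.
\end{example}

\section{Values of the modulus for rational slopes}

The restriction on the conjugates comes from the next lemma. Its proof shows that a suitable local maximiser of a minimum of convex functions is also a global minimiser of the maximum of the active ones. This reversal is classical in reverse convex programming \cite{Ueing,HJ}. We combine it with a count of real embeddings; a related parity argument is used for convex quartics in one variable in \cite[Lemma~C.3]{SSW}.

\begin{lemma}\label{lem:quadratic}
Let $q_1,\dots,q_s$ be convex polynomials of degree at most two on $\R^d$ with rational coefficients, and let $r$ be the value of $\min_iq_i$ at a local maximiser. Then $r$ is algebraic of degree at most $2^{\min\{d,s-1\}}$, and $r$ is the least of its real conjugates.
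\end{lemma}
\begin{proof}
Among the local maximisers with value $r$ choose $z^*$ for which the active set $N=\{i\,|\,q_i(z^*)=r\}$ has the fewest elements. Write $q_i(z)=z^TH_iz+\langle c_i,z\rangle+q_i(0)$, where $H_i$ is symmetric and positive semidefinite, and put
\[
g_i=\nabla q_i(z^*)=2H_iz^*+c_i,\qquad
W=\{y\,|\,H_iy=0,\ \langle c_i,y\rangle=0\ \ \forall i\in N\}.
\]
We claim that if $\langle g_i,y\rangle\ge0$ for all $i\in N$, then $y\in W$. Indeed, for $t>0$,
\begin{equation}\label{eq:taylor}
q_i(z^*+ty)=r+t\langle g_i,y\rangle+t^2y^TH_iy\ge r\qquad\forall i\in N.
\end{equation}
For small $t$ the remaining polynomials exceed $r$ at $z^*+ty$, and this point lies in an open set on which $\min_iq_i\le r$. So it is a local maximiser with value $r$, and its active set is contained in $N$. By the choice of $z^*$, equality holds in \eqref{eq:taylor} for all $i\in N$. Hence $\langle g_i,y\rangle=0$ and $y^TH_iy=0$, which gives $H_iy=0$ and $\langle c_i,y\rangle=0$, as claimed.

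From now on we only use the polynomials $q_i$ with $i\in N$. They are invariant under translations by the rational subspace $W$. We restrict them to $W^\perp$, which we identify with $\R^e$, $e\le d$, by means of a rational basis, and we replace $z^*$ by its component in $W^\perp$. If $e=0$, then $r$ is rational and we are done. Otherwise the claim, applied to $y$ and to $-y$, shows that for every nonzero $y\in\R^e$ the numbers $\langle g_i,y\rangle$, $i\in N$, include both a positive and a negative one. By convexity,
\begin{equation}\label{eq:unique}
\max_{i\in N}q_i(z)>r\qquad\forall z\in\R^e\setminus\{z^*\}.
\end{equation}
Moreover, for a fixed $i_0\in N$, no nonzero vector is orthogonal to all the differences $g_i-g_{i_0}$. Hence $e\le s-1$, and we can select $e$ of the equations $q_i-q_{i_0}=0$, $i\in N$, so that $z^*$ solves the resulting system and the Jacobian at $z^*$ is nonsingular.

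Let $E\subset\R$ be the field generated over $\Q$ by the coordinates of $z^*$. An embedding $\sigma:E\to\C$ is determined by $\sigma(z^*)$, which is again a solution with nonsingular Jacobian, hence an isolated solution. By B\'ezout's inequality there are at most $2^e$ embeddings. If $E$ were transcendental over $\Q$, it would have infinitely many. Therefore $[E:\Q]\le2^e$, and the degree bound follows because $r=q_{i_0}(z^*)\in E$.

If $\sigma$ is a real embedding of $E$, then $q_i(\sigma(z^*))=\sigma(r)$ for all $i\in N$, and \eqref{eq:unique} yields
\begin{equation}\label{eq:strict}
\sigma(r)>r\quad\text{unless $\sigma$ is the inclusion $E\subset\R$.}
\end{equation}
Each real embedding of $\Q(r)$ has $[E:\Q(r)]$ extensions to $E$, and the non-real ones come in complex conjugate pairs. By \eqref{eq:strict} the inclusion $\Q(r)\subset\R$ has exactly one real extension, so $[E:\Q(r)]$ is odd. Consequently every real embedding of $\Q(r)$ has a real extension. Every real conjugate of $r$ is thus of the form $\sigma(r)$ with $\sigma:E\to\R$, and it is at least $r$ by \eqref{eq:strict}.
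\end{proof}

We next pass from quadratic polynomials to distances.

\begin{lemma}\label{lem:distance}
Let $P,C_1,\dots,C_m$ be nonempty rational polyhedra, let $C=\bigcup_iC_i$, and let $x^*$ maximise $\dist(\cdot,C)$ over $P$, with value $\rho>0$. Suppose that $x^*$ lies in the relative interior of a $d$-dimensional face of $P$, and that exactly $s$ indices $i$ satisfy $\dist(x^*,C_i)=\rho$. Then $\rho^2$ is algebraic of degree at most $2^{\min\{d,s-1\}}$, and it is the least of its real conjugates.
\end{lemma}
\begin{proof}
We may assume that these indices are $1,\dots,s$. Fix $i\le s$, and let $y$ be the projection of $x^*$ onto $C_i$. By Carath\'eodory's theorem, the rational inequalities defining $C_i$ contain a subsystem $Ax\le b$ with linearly independent rows such that $Ay=b$ and $x^*-y=A^T\mu$, where all components of $\mu$ are positive. The affine map
\[
\mu(x)=(AA^T)^{-1}(Ax-b)
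\]
has rational coefficients, and $\mu(x^*)=\mu$. For $x$ near $x^*$ its components are still positive, so $x-A^T\mu(x)$ is the projection of $x$ onto the polyhedron $\{z\,|\,Az\le b\}$, which contains $C_i$. Hence the convex rational quadratic $q_i(x)=\|A^T\mu(x)\|^2$ satisfies $q_i(x)\le\dist(x,C_i)^2$ near $x^*$, with equality at $x^*$.

For $x\in P$ near $x^*$ we obtain
\[
\min_{i\le s}q_i(x)\le\min_{i\le s}\dist(x,C_i)^2=\dist(x,C)^2\le\rho^2 .
\]
Thus $x^*$ is a local maximiser of $\min_{i\le s}q_i$ on the affine hull of its face, with value $\rho^2$. This affine hull has a rational affine parametrisation by $\R^d$, and Lemma~\ref{lem:quadratic} applies.
\end{proof}

For the converse we have to produce rational quadratics from a given algebraic number. We construct real positive definite forms by interpolation at the conjugates and then round them, as is done for rational sums of squares modulo a polynomial in \cite{KMS}. The additional point here is that the hypothesis on the conjugates allows us to prescribe the gradients.

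\begin{lemma}\label{lem:forms}
Let $r>0$ be algebraic of degree $d\ge2$, and suppose that it is the least of its real conjugates. Put $Z=\{z\in\R^d\,|\,z_1=1\}$ and $z^*=(1,r,\dots,r^{d-1})$. There exist positive definite quadratic forms $Q_1,\dots,Q_d$ on $\R^d$ with rational coefficients such that $Q_i(z^*)=r$ for all $i$, and $z^*$ is a local maximiser of $\min_iQ_i$ on $Z$.
\end{lemma}
\begin{proof}
Write $z(t)=(1,t,\dots,t^{d-1})$. Let $\A$ be the set of real quadratic forms $Q$ on $\R^d$ such that the minimal polynomial of $r$ divides the polynomial $Q(z(t))-t$. This set is defined by linear equations with rational coefficients, so its rational points are dense in it. Extending forms to $\C^d$ as polynomials, we have $Q\in\A$ if and only if
\begin{equation}\label{eq:interp}
Q(z(\theta))=\theta\quad\text{for every conjugate $\theta$ of $r$.}
\end{equation}

Let $\theta_k$ run through the real conjugates other than $r$, and let $\zeta_l$ run through the conjugates with positive imaginary part. Since the Vandermonde matrix of the conjugates is invertible, $z^*$ and the vectors
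\[
e_k=z(\theta_k)-z^*,\qquad e_l'=\operatorname{Re}z(\zeta_l)-z^*,\qquad e_l''=\operatorname{Im}z(\zeta_l)
\]
form a basis of $\R^d$. The vectors $e_k,e_l',e_l''$ form a basis of $Z_0=\{z\,|\,z_1=0\}$. Write each $z\in\R^d$ as $z_1z^*+y$, where $y\in Z_0$ has coordinates $y_k,y_l',y_l''$ in this basis.

Given a linear form $g$ on $Z_0$, define real numbers $\alpha_k,\beta_l,\gamma_l$ by
\[
\alpha_k=\theta_k-r-g(e_k),\qquad\beta_l+\mathrm{i}\gamma_l=\zeta_l-r-g(e_l')-\mathrm{i}\,g(e_l''),
\]
and for a constant $M$ put
\begin{align*}
Q^g(z)={}&rz_1^2+z_1g(y)+\sum_k\alpha_ky_k^2\\
&+\sum_l\Bigl(\beta_l(y_l')^2+\gamma_ly_l'y_l''+M\bigl((y_l')^2+(y_l'')^2\bigr)\Bigr).
\end{align*}
Clearly $Q^g(z^*)=r$. The nonzero coordinates of $z(\theta_k)$ are $z_1=y_k=1$, and those of $z(\zeta_l)$ are $z_1=y_l'=1$ and $y_l''=\mathrm{i}$. Substitution gives \eqref{eq:interp} at $\theta_k$ and at $\zeta_l$, and complex conjugation gives it at $\bar\zeta_l$. Hence $Q^g\in\A$ for all $g$ and $M$. The derivative at $z^*$ of the restriction of $Q^g$ to $Z$ is $g$.

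For $g=0$ we have $\alpha_k=\theta_k-r>0$ by hypothesis. Since $r>0$, we can fix $M$ so large that $Q^0$ is positive definite. Then $Q^g$ is positive definite for all sufficiently small $g$. Choose $d$ such linear forms that are the vertices of a simplex with zero in its interior, in the $(d-1)$-dimensional dual space of $Z_0$. Approximate the corresponding forms $Q^g$ by rational elements $Q_1,\dots,Q_d$ of $\A$. If the approximation is close enough, each $Q_i$ is positive definite, and the derivatives $g_i$ of $Q_i|_Z$ at $z^*$ still contain zero in the interior of their convex hull. So there is $c>0$ with $\min_ig_i(y)\le-c\|y\|$ on $Z_0$. As $Q_i(z^*)=r$ by \eqref{eq:interp}, we get
\[
\min_iQ_i(z^*+y)\le r-c\|y\|+O(\|y\|^2),\qquad y\in Z_0,
\]
which completes the proof.
\end{proof}

We can now describe all possible values of the modulus.

\begin{theorem}\label{thm:range}
For a real number $\tau>0$ the following are equivalent.
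\begin{enumerate}
\item[(i)] There exist $n$, a piecewise affine function $f:\R^n\to\R$ with rational slopes and a point $\bar x$ such that $\Er f(\bar x)=\tau$.
\item[(ii)] The number $\tau$ is algebraic, and every real conjugate of $\tau^2$ lies in $(0,\tau^2]$.
\end{enumerate}
If {\rm(ii)} holds and $\tau^2$ has degree $d$, one can take $n=4d^2$ and $|I|\le d+1$ in \eqref{eq:minmax}.
\end{theorem}
\begin{proof}
Put $\rho=1/\tau$ and $r=\rho^2$. Condition (ii) says that $r$ is algebraic and is the least of its real conjugates.

Assume (i), and take $p$ and $k$ as in \eqref{eq:triple}. By \eqref{eq:radius}, the point $p$ maximises $\dist(\cdot,S)$ over the rational polyhedron $\{h_k\le1\}$, with value $\rho$. The cones $S_i$ are rational, so Lemma~\ref{lem:distance} gives (ii).

Assume (ii). By Lagrange's theorem every positive rational number is a sum of four rational squares. If $d=1$, we can therefore take $f=\langle a,\cdot\rangle$ with $a\in\Q^4$ and $\|a\|=\tau$.

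Let $d\ge2$, and take $Q_1,\dots,Q_d$ from Lemma~\ref{lem:forms}. Diagonalising over $\Q$ and applying Lagrange's theorem to the diagonal entries, we find rational $4d\times d$ matrices $B_i$ with $Q_i(z)=\|B_iz\|^2$. Let $n=4d^2$, and write $x\in\R^n$ as $(x^1,\dots,x^d)$ with $x^i\in\R^{4d}$. Put
\[
Bz=(B_1z,\dots,B_dz),\qquad C=\bigcup_{i=1}^d\{x\,|\,x^i=0\},
\]
so that $\dist(x,C)=\min_i\|x^i\|$. Choose a rational polytope $T\subset Z$ that contains $z^*$ and is so small that $\min_iQ_i\le r$ on $T$. Choose a rational $\varepsilon>0$ with $\varepsilon\sqrt n\le\rho$, and let
\[
P=\co\bigl(B(T)\cup[-\varepsilon,\varepsilon]^n\bigr).
\]
Every $x\in P$ has the form $\lambda Bz+(1-\lambda)w$ with $\lambda\in[0,1]$, $z\in T$ and $\|w\|\le\rho$. There is an index $i$ with $\|B_iz\|\le\rho$, and for this index $\|x^i\|\le\rho$. Since $\dist(Bz^*,C)=\rho$, we obtain
\begin{equation}\label{eq:excess}
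\max_{x\in P}\dist(x,C)=\rho .
\end{equation}

The set $P$ is a rational polytope with the origin in its interior. Its gauge $f_0$ is therefore a maximum of finitely many rational linear forms, it is positive away from the origin, and $P=\{f_0\le1\}$. Define
\[
f(x)=\min\bigl\{f_0(x),\ \varepsilon^{-1}\|x^1\|_\infty,\ \dots,\ \varepsilon^{-1}\|x^d\|_\infty\bigr\}.
\]
This is a positively homogeneous function of the form \eqref{eq:minmax} with rational slopes, and $\{f\le0\}=C$. The set $\{f\le1\}$ is the union of $P$ and the sets $\{x\,|\,\|x^i\|_\infty\le\varepsilon\}$, and on each of the latter $\dist(\cdot,C)\le\rho$. By \eqref{eq:radius} and \eqref{eq:excess} we have $\Er f(0)=1/\rho=\tau$.
\end{proof}

\begin{example}
The modulus $\sqrt2+1$ appeared in Example~\ref{eg:sum}. Its reciprocal $\sqrt2-1$ does not occur for rational slopes in any dimension, because $3-2\sqrt2$ has the larger conjugate $3+2\sqrt2$. Neither does $\sqrt[4]2$, because $\sqrt2$ has a negative conjugate.

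On the other hand, every positive algebraic number $\tau$ with no other real conjugate occurs. Indeed, its degree is odd, so $\Q(\tau^2)=\Q(\tau)$, and this field has only one real embedding. Examples are $\sqrt[3]2$ and the real root of $t^5-t-1$. The latter polynomial has the symmetric group on five letters as its Galois group, so the modulus cannot in general be expressed in radicals of the slopes. In particular, \eqref{eq:lower} cannot be made exact by replacing the set \eqref{eq:ERS} with another finite union of polyhedra built rationally from the slopes.
\end{example}

The same lemmas settle a purely geometric question.

\begin{corollary}\label{cor:hausdorff}
A number $\rho>0$ is the Hausdorff distance between two finite unions of rational polytopes in some $\R^n$ if and only if $\rho^2$ is algebraic and is the least of its real conjugates.
\end{corollary}
\begin{proof}
The Hausdorff distance equals the maximum, over some polytope of one union, of the distance to the other union. Hence Lemma~\ref{lem:distance} gives necessity. For sufficiency, if $\rho^2$ is rational, take two points of $\Q^4$ at distance $\rho$. Otherwise take $P$ and $C$ as in \eqref{eq:excess}, and a rational cube $R=[-t,t]^n$ containing $P$. Coordinate projections map $R$ into itself, so the Hausdorff distance between $C\cap R$ and $(C\cap R)\cup P$ is $\rho$.
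\end{proof}

The construction in Theorem~\ref{thm:range} uses more variables and more max-functions as the degree grows. The next result shows that both numbers have to grow.

\begin{theorem}\label{thm:degree}
Let $f:\R^n\to\R$ be as in \eqref{eq:minmax}, with rational slopes and $|I|\le m$, where $m\ge2$. Then the degree of $(\Er f(\bar x))^2$ is at most
\[
2^{\min\{n-1,\,m-2\}}.
\]
For all $n\ge1$ and $m\ge2$ this bound is attained by a minimum of at most $m$ linear functions with integer coefficients.
\end{theorem}
\begin{proof}
Put $\tau=\Er f(\bar x)$, and take $p$, $k$ and $v$ as in \eqref{eq:triple}. The point $p$ maximises $\dist(\cdot,S)$ over $\{h_k\le1\}$ and lies on the boundary of this polyhedron. If $k\notin N(p)$, Lemma~\ref{lem:distance} applies with $d\le n-1$ and $s\le m-1$, and gives the bound.

Suppose that $k\in N(p)$. Since $v\in\partial f_k(\bar x)$, we have $\langle v,\pi_k(p)\rangle\le h_k(\pi_k(p))\le0$. For the unit vector $u_k=\tau(p-\pi_k(p))\in K_k(p)$ this gives
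\[
\langle v,u_k\rangle\ge\tau\langle v,p\rangle=\tau .
\]
As $\|v\|\le\nu_p(v)\le\tau$, it follows that $v=\tau u_k$. So the rational polytope $F_k(p)\cap K_k(p)$ contains a vector of norm $\tau$. By \eqref{eq:formula2}, every element $v'$ of this polytope satisfies $\|v'\|=\nu_p(v')\ge\tau$. Thus $\tau$ is the distance from the origin to a rational polytope, and $\tau^2$ is rational.

To show that the bound is attained, put $s=\min\{n,m-1\}$ and apply Example~\ref{eg:sum} with $c_1=e_1$ and $c_i=e_i+2^{2^{i-1}}e_1$ for $2\le i\le s$, where $e_1,\dots,e_n$ is the standard basis. We obtain a minimum of $s+1\le m$ integer linear forms with modulus
\[
\tau=1+\sqrt{\phi_2}+\dots+\sqrt{\phi_s},\qquad\phi_i=2^{2^i}+1.
\]
The Fermat numbers $\phi_i$ are pairwise coprime and none of them is a square. Hence $\Q(\sqrt{\phi_2},\dots,\sqrt{\phi_s})$ is a Galois extension of degree $2^{s-1}$, whose automorphisms are the changes of sign of the square roots. Every nontrivial change of sign decreases the absolute value of $\tau$. So only the identity fixes $\tau^2$, and the degree of $\tau^2$ is $2^{s-1}=2^{\min\{n-1,m-2\}}$.
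\end{proof}

In particular, for a minimum of two max-functions with rational slopes the squared modulus is still rational. For three, Theorems~\ref{thm:range} and~\ref{thm:degree} together show that the moduli are exactly the numbers $\tau$ that satisfy (ii) and for which $\tau^2$ has degree at most two.

Both theorems depend on the pieces being affine. If the pieces are polynomials with rational coefficients and $\bar x=0$, a finite modulus is still algebraic, by the Tarski--Seidenberg theorem. Our last example shows that there is no further restriction on its positive values, even for $n=3$ and $m=2$.

\begin{example}\label{eg:poly}
Let $\tau>0$ be algebraic, with minimal polynomial $\chi$ of degree $d$. Choose rational numbers $0<a<\tau<b$ such that $\tau$ is the only root of $\chi$ in $[a,b]$. This root is simple, so there is an integer $L$ with $L|\chi(u)|\ge|u-\tau|$ on $[a,b]$. Then $u+L|\chi(u)|\ge\tau$ on $[a,b]$, with equality at $u=\tau$. Put
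\[
U=ax_1^2+bx_2^2,\qquad V=x_1^2+x_2^2,\qquad G_\pm=UV^{d-1}\pm LV^d\chi(U/V).
\]
The functions $G_\pm$ are polynomials with rational coefficients that vanish at the origin. Their maximum $G$ satisfies $G\ge\tau V^d$, with equality when $U=\tau V$. Let $f=\min\{f_1,f_2\}$ on $\R^3$, where
\[
f_1=bx_3,\qquad f_2=G+b\max\{0,\,x_3-V^d\},
\]
and note that $f_2$ is a maximum of four polynomials. We have $f(0)=0$, and $f\le0$ when $x_3\le0$. For $x_3>0$ we have $f_1>\tau x_3$ and
\[
f_2\ge\tau V^d+\tau\max\{0,\,x_3-V^d\}\ge\tau x_3 .
\]
Hence $S(0)=\{x\,|\,x_3\le0\}$, and $f\ge\tau\dist(\cdot,S(0))$ outside this half-space. Equality holds at the points with $U=\tau V$ and $x_3=V^d>0$, and these accumulate at the origin. Therefore $\Er f(0)=\tau$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Bajaj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.}, 3:177--191, 1988.

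\bibitem{CCGP} J.~Camacho, M.~J. C\'anovas, H.~Gfrerer, and J.~Parra. Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034.

\bibitem{CHLP} M.~J. C\'anovas, R.~Henrion, M.~A. L\'opez, and J.~Parra. Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. \emph{J. Optim. Theory Appl.}, 169:925--952, 2016.

\bibitem{Dolgopolik} M.~V. Dolgopolik. Nonlocal error bounds for piecewise affine functions. arXiv:2210.02606.

\bibitem{ERS} A.~Eberhard, V.~Roshchina, and T.~Sang. Outer limits of subdifferentials for min-max type functions. arXiv:1701.02852.

\bibitem{FHKO} M.~J. Fabian, R.~Henrion, A.~Y. Kruger, and J.~V. Outrata. Error bounds: necessary and sufficient conditions. \emph{Set-Valued Var. Anal.}, 18:121--149, 2010.

\bibitem{Fulton} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.

\bibitem{Gowda} M.~S. Gowda. An analysis of zero set and global error bound properties of a piecewise affine function via its recession function. \emph{SIAM J. Matrix Anal. Appl.}, 17:594--609, 1996.

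\bibitem{HJ} R.~J. Hillestad and S.~E. Jacobsen. Reverse convex programming. \emph{Appl. Math. Optim.}, 6:63--78, 1980.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Research Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{KMS} T.~Krick, B.~Mourrain, and A.~Szanto. Univariate rational sums of squares. \emph{Rev. Un. Mat. Argentina}, 64:215--237, 2023.

\bibitem{Kruger} A.~Y. Kruger. Error bounds and metric subregularity. \emph{Optimization}, 64:49--79, 2015.

\bibitem{LMY} M.~H. Li, K.~W. Meng, and X.~Q. Yang. On error bound moduli for locally Lipschitz and regular functions. \emph{Math. Program.}, 171:463--487, 2018.

\bibitem{Lind} D.~A. Lind. The entropies of topological Markov shifts and a related class of algebraic integers. \emph{Ergodic Theory Dynam. Systems}, 4:283--300, 1984.

\bibitem{NR} J.~Nie and K.~Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.}, 20:485--502, 2009.

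\bibitem{PVZ} J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. \emph{Math. Program.}, 187:79--109, 2021.

\bibitem{Robinson} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.}, 14:206--214, 1981.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{SSW} L.~Slot, D.~Steurer, and M.~Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440.

\bibitem{Ueing} U.~Ueing. A combinatorial method to compute a global solution of certain nonconvex optimization problems. In F.~A. Lootsma, editor, \emph{Numerical Methods for Non-linear Optimization}, pages 223--230. Academic Press, 1972.

\end{thebibliography}

\end{document}
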